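# Perfect exclusivity graphs and quantum violations in causal models with one latent variable

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-valued instrument cannot reveal that a hidden common cause is quantum. Poderini, Chaves, Agresti, Carvacho and Sciarrino proved this for the instrumental scenario by showing that its exclusivity graph is perfect. We determine all causal models with one latent variable whose exclusivity graph is perfect, for any number of instruments and outcomes, any arrows among the outcomes and any finite cardinalities. The answer is a short condition on the causal diagram. It holds exactly when Pearl-type inequalities completely describe the classical correlations. If at most one instrument is binary, it also holds exactly when there is no quantum violation. This restriction cannot be dropped: for every $k\ge2$ we give a chain with $k$ binary instruments whose graph is imperfect, but whose quantum correlations are all classical. We also find the lengths of all induced odd cycles and anticycles in the instrumental graph.

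## 1 INTRODUCTION

An instrumental variable gives information about cause and effect in the presence of an unobserved confounder, provided that it is valid. Pearl [1] derived inequalities that test this validity, and Bonet [2] showed that further inequalities appear once the instrument takes three values. The same threshold matters in quantum physics. A quantum confounder obeys Pearl's inequalities [3], but can violate Bonet's [4, 5].

Poderini et al. [6] explained the threshold using exclusivity graphs [7]. They attached a graph to every causal model with one latent variable, and observed that a perfect graph rules out quantum violations. They proved perfection for the instrumental scenario with a binary instrument. For binary outcomes, they also showed that pentagons are the only induced odd cycles of length at least five. Two questions remained: which other models have a perfect graph, and does an imperfect graph force a quantum violation?

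Several later works are closely related. Rodari et al. [8] applied the method to hybrid causal structures. Kaido and Ponomarev [9] use the complementary graph for potential outcome models. They show that the clique inequalities defined below are sharp under a regularity condition based on perfect graphs, which always holds with two settings. Sachs et al. [10] compute complete constraints for a given diagram and given cardinalities, and identify Bell-type and instrumental-type patterns that guarantee nontrivial inequalities. Khanna, Pusey and Colbeck [11] complete the list of diagrams with at most six nodes that have a classical–quantum gap when cardinalities are unrestricted. Bell scenarios with communicated outcomes are studied in [12]. To our knowledge, no classification of the perfect models was known.

Our aim is to answer both questions. We give a necessary and sufficient condition for perfection throughout the class of models of [6]. We then show that imperfection forces a quantum violation in two broad subclasses, but not in general.

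The paper is organized as follows. Sections 2 and 3 define the models and their graphs. Section 4 presents the results, and Section 5 discusses what remains open. The proofs are in the supplemental material.

## 2 INSTRUMENTS AND A CLASSICAL OR QUANTUM COMMON CAUSE

A *scenario* is a directed acyclic graph (DAG) whose nodes are *instruments*, which have no parents, and *outcomes*. Every variable has a fixed finite alphabet with at least two values. One latent variable, independent of the instruments, acts on all outcomes. It is not counted among their parents.

A *setting* $x$ is a joint value of the instruments. A *behaviour* is a conditional distribution $p(a|x)$ of the outcomes.

The classical set $\mathcal C$ consists of the mixtures of deterministic strategies $a_i=f_i(\mathrm{pa}_i)$, where $\mathrm{pa}_i$ denotes the values of the parents of $A_i$. The quantum set $\mathcal Q$ consists of the behaviours
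$$p(a|x)=\operatorname{tr}\Big[\rho\,\bigotimes_i E^{\,i}_{a_i|\mathrm{pa}_i}\Big],$$
where $\rho$ is a state and each outcome is obtained by measuring its own subsystem. Dimensions are unrestricted, so the measurements may be taken projective. A *quantum violation* exists if $\mathcal Q\ne\mathcal C$.

We use two known violations.

- The Bell scenario $X\to A$, $Y\to B$ has one when all variables are binary [13].
- The instrumental scenario $X\to A\to B$ has one when $X$ takes at least three values and $A,B$ are binary [4, 5].

## 3 THE EXCLUSIVITY GRAPH AND ITS PERFECTION

The vertices of the exclusivity graph $G$ are the *events* $(x,a)$. An outcome is a *witness* for two events if it differs between them while all its parents agree. Two events are adjacent, or *exclusive*, if they have a witness [6]. Distinct events with the same setting are exclusive, since a topologically first differing outcome is a witness.

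Let $\mathcal E$ be the set of behaviours satisfying the *clique inequalities*
$$\sum_{v\in K}p(v)\le1\qquad\text{for every clique }K\text{ of }G.$$
In the instrumental scenario these are Pearl's inequalities, together with normalization. Exclusive events have orthogonal projectors, so $\mathcal C\subseteq\mathcal Q\subseteq\mathcal E$.

Let $\mathrm{STAB}(G)$ be the convex hull of the indicator vectors of stable sets. A behaviour is classical exactly when it lies in $\mathrm{STAB}(G)$. Indeed, the events of a deterministic strategy form a stable set. Conversely, if a behaviour is a mixture of stable sets, normalization forces each set to contain one event per setting, and stability makes the response functions well defined. Classicality therefore depends only on the weighted subgraph induced on the support of $p$.

A graph is *perfect* if every induced subgraph has chromatic number equal to its clique number. We use two standard theorems.

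- For a perfect graph, $\mathrm{STAB}(G)$ is described by nonnegativity and the clique inequalities [14].
- Substituting perfect graphs for vertices of a perfect graph gives a perfect graph [15].

The first shows that perfection implies $\mathcal C=\mathcal Q=\mathcal E$.

## 4 CLASSIFICATION OF CAUSAL MODELS

The classification uses the following features of the DAG.

- A *Bell pattern* consists of instruments $X,Y$ and outcomes $A,B$ with $X\to A$, $Y\to B$, $X\not\to B$, $Y\not\to A$, and no arrow between $A$ and $B$.
- An instrument is *hidden* from an outcome if it is an ancestor of that outcome but not a parent. It is *indirect* if it is hidden from some outcome.
- A *relay* is a path $Y\to B\to C$, starting at an instrument, with $Y\not\to C$. An instrument is indirect exactly when it starts a relay.

**Theorem 1.** *For every scenario, the following are equivalent.*

*(a) The exclusivity graph is perfect.*

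*(b) The clique inequalities are complete: $\mathcal C=\mathcal E$.*

*(c) There is no Bell pattern. Moreover, in every relay $Y\to B\to C$, the instrument $Y$ is binary, and every other instrument that is an ancestor of $B$ is a parent of both $B$ and $C$.*

*When these conditions hold, there is no quantum violation.*

Condition (c) does not involve the outcome alphabets. It can be checked in time polynomial in the size of the DAG, although $G$ is exponentially large.

The binary-instrument theorem of [6] is the case of a single relay. Theorem 1 also covers scenarios with arbitrarily many settings. For example, (c) holds in a Bell experiment where Alice has two inputs and sends her outcome to Bob, whatever the number of Bob's inputs. It also allows several indirect instruments, as in $X\to A\to B$, $Y\to C\to D$ with the additional arrows $X\to C$ and $X\to D$.

### 4.1 WHEN IMPERFECTION FORCES A QUANTUM VIOLATION

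**Theorem 2.** *A scenario has a quantum violation if it contains a Bell pattern, or if the instruments hidden from some outcome take at least three joint values.*

Besides the two known violations, the proof needs a new one on three qubits, given by inequality (1) below.

**Corollary 3.** *Suppose that at most one indirect instrument is binary, or that every instrument has at most one child. Then $\mathcal Q=\mathcal C$ if and only if $G$ is perfect, that is, if and only if (c) holds.*

This settles the existence of a quantum violation, at all cardinalities, for every scenario with at most one binary instrument. It also settles it for every multipartite Bell scenario with arbitrary acyclic communication of outcomes.

### 4.2 IMPERFECT GRAPHS WITHOUT QUANTUM VIOLATIONS

The *chain of length $k$* has binary instruments $X_1,\dots,X_k$ and outcomes $A_1,\dots,A_{k+1}$. Its arrows are $A_i\to A_{i+1}$, together with $X_i\to A_j$ for all $j\ge i$ except $j=i+1$. The chain of length one is the instrumental scenario with a binary instrument.

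**Theorem 4.** *For every $k$ and all outcome alphabets, the chain of length $k$ has $\mathcal Q=\mathcal C$. For $k\ge2$, its graph is imperfect and $\mathcal C\ne\mathcal E$.*

The theorem of [6] thus extends to an infinite family that the perfect-graph argument cannot reach. The case $k=2$ shows that "at most one" in Corollary 3 cannot be replaced by "at most two".

### 4.3 THE INSTRUMENTAL EXCLUSIVITY GRAPH

Let $X,A,B$ take $l,m,n\ge2$ values in the instrumental scenario.

**Proposition 5.** *For odd $N\ge5$, the graph contains an induced $N$-cycle if and only if*
$$N\le\min\{3m,\;l+m,\;2l-1\}.$$
*It contains no induced odd anticycle on seven or more vertices.*

For $m=2$ only pentagons occur, whatever the value of $n$. The formula also explains the thresholds found numerically in [6]: $(l,m)=(4,3)$, $(6,3)$ and $(7,4)$ for $N=7$, $9$ and $11$. For the quantum maxima of odd-cycle inequalities in Bell scenarios, see [16].

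## 5 DISCUSSION

Theorem 1 gives the full reach of the perfect-graph argument for models with one latent common cause. It also identifies exactly when Pearl-type inequalities form a complete test. Corollary 3 shows that the argument decides the quantum question in two broad classes, and Theorem 4 shows that it does not do so in general.

The classification of perfect graphs is complete, but that of quantum violations is not. A scenario covered by neither Theorem 1 nor Theorem 2 has no Bell pattern, has at least two binary indirect instruments, and hides at most one bit from each outcome. The chains with $k\ge2$ are of this kind. We do not know whether all such scenarios have $\mathcal Q=\mathcal C$.

## SUPPLEMENTAL MATERIAL

Write $\mathrm{De}(X)$ for the set of descendants of an instrument $X$.

### A. Without a Bell pattern, descendant sets are nested

Suppose that $\mathrm{De}(X)$ and $\mathrm{De}(Y)$ are incomparable. The first outcome $A$ on a path from $X$ to a member of $\mathrm{De}(X)\setminus\mathrm{De}(Y)$ is a child of $X$ outside $\mathrm{De}(Y)$. Likewise, $Y$ has a child $B$ outside $\mathrm{De}(X)$. No arrow can join $A$ and $B$, so they form a Bell pattern.

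### B. Condition (c) makes the graph perfect

Consider graphs with a vertex partition into two *sides* $V_0,V_1$. Write $\omega_0,\omega_1$ for the clique numbers of the sides and $\omega$ for that of the whole graph.

Call such a graph *flexible* if the following holds. Whenever two finite sets of colours satisfy $|P_0|\ge\omega_0$, $|P_1|\ge\omega_1$ and $|P_0\cup P_1|\ge\omega$, there is a proper colouring that uses $P_0$ on $V_0$ and $P_1$ on $V_1$. Edgeless graphs are flexible, and so are disjoint unions of flexible graphs.

A *partial join* of such graphs $H_1,\dots,H_q$ is obtained from their disjoint union as follows. For $i\ne j$, join all vertices of $H_i$ to all vertices of $H_j$ on the same side. For the pairs $(i,j)$ in some relation $R$ on distinct indices, also join all of $V_0^i$ to all of $V_1^j$.

**Lemma 6.** *A partial join of flexible graphs is flexible.*

*Proof.* Let superscripts refer to the parts, so that $\omega_s=\sum_i\omega_s^i$ for $s=0,1$.

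We may shrink the palettes until $|P_s|=\omega_s$ while keeping $|P_0\cup P_1|\ge\omega$. To do so, remove shared colours from an oversized palette first, which leaves the union unchanged. If the palettes become disjoint, use $\omega_0+\omega_1\ge\omega$. The number of shared colours is now some $t\le\omega_0+\omega_1-\omega$.

Form a network with nodes $i$ and $i'$ for each part, and with these arcs:

- source $\to i$, of capacity $\omega_0^i$;
- $i'\to$ sink, of capacity $\omega_1^i$;
- $i\to i'$, of capacity $\omega_0^i+\omega_1^i-\omega^i$;
- $i\to j'$, of infinite capacity, for $i\ne j$ with $(i,j)\notin R$.

Given a finite cut, let $I$ index the unprimed nodes on the source side and $J$ the primed nodes on the sink side. Then $(i,j)\in R$ for all distinct $i\in I$, $j\in J$. The capacity of the cut is $\omega_0+\omega_1-w$, where
$$w=\sum_{i\in I\setminus J}\omega_0^i+\sum_{i\in J\setminus I}\omega_1^i+\sum_{i\in I\cap J}\omega^i .$$
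The cliques counted in this sum together form a clique of the partial join, so $w\le\omega$. By the max-flow min-cut theorem, there is an integral flow of value $t$.

Assign the shared colours bijectively to the units of flow. A colour carried along $i\to j'$ is placed in $P_0^i$ and in $P_1^j$. Distribute the unshared colours so that each $P_s$ is partitioned into sets $P_s^i$ of sizes $\omega_s^i$. The capacity of $i\to i'$ ensures $|P_0^i\cup P_1^i|\ge\omega^i$, so $H_i$ can be coloured from these palettes. No colour is shared across a pair in $R$. The combined colouring is therefore proper. ∎

We prove (c)⇒(a) by induction on the number of variables. Condition (c) is inherited by induced sub-DAGs.

**At most one indirect instrument.** Choose a binary instrument $X$ such that no other instrument is indirect. If there is no indirect instrument, add a binary $X$ as a parent of every outcome. This creates no Bell pattern, and the old graph is an induced subgraph of the new one.

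By Section A, the other instruments can be ordered so that $\mathrm{De}(Y_1)\supseteq\dots\supseteq\mathrm{De}(Y_r)$. For $0\le j\le r$, let the layer $S_j$ consist of the outcomes that descend from $Y_1,\dots,Y_j$ and from no later $Y_i$. The parents of a member of $S_j$ are $Y_1,\dots,Y_j$, possibly $X$, and some outcomes in $S_0\cup\dots\cup S_j$.

Write an event as $(x,h)$, with history $h=(a_0,y_1,a_1,\dots,y_r,a_r)$, where $a_j$ is the joint value of $S_j$. Compare two events $(x,h)$ and $(x',h')$.

1. If $h=h'$, or if the histories first differ at some $y_j$, the events are not exclusive. In the latter case every differing outcome has $Y_j$ as a parent.

2. If the histories first differ at $a_j$ and $x=x'$, the events are exclusive. A topologically first differing member of $S_j$ is a witness.

3. If the histories first differ at $a_j$ and $x\ne x'$, the events are exclusive exactly when $S_j$ contains a witness. To see this, suppose that it contains none. A topologically first differing member $A$ of $S_j$ must then be a child of $X$. Take $B\in S_i$ with $i>j$. We have $Y_i\to B$, $Y_i\not\to A$ and $B\not\to A$. Since there is no Bell pattern, $X\to B$ or $A\to B$. Hence $B$ is not a witness.

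In case 3, adjacency does not depend on the entries after $a_j$. Take the sides to be $x=0$ and $x=1$, and group the events by initial segments of their histories. Branching at $y_j$ is then a disjoint union, and branching at $a_j$ is a partial join. A complete history gives an edgeless graph.

The same description applies to every induced subgraph. All induced subgraphs are therefore flexible, by Lemma 6. Taking $P_0=P_1$ of size $\omega$ proves that $G$ is perfect.

**At least two indirect instruments.** By Section A, there is an indirect instrument $Y$ whose descendant set is contained in that of another instrument. We claim that every instrument $X\ne Y$ with $\mathrm{De}(X)\supseteq\mathrm{De}(Y)$ is a parent of all of $\mathrm{De}(Y)$.

Take a relay $Y\to B\to C$. Condition (c) gives $X\to C$. Suppose that some $F\in\mathrm{De}(Y)$ is not a child of $X$, and choose $F$ at minimum distance from $Y$.

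If this distance exceeds one, the predecessor $F'$ of $F$ on a shortest path is a child of $X$. Then $X\to F'\to F$ is a relay and $Y$ is an ancestor of $F'$. Condition (c) gives $Y\to F$, a contradiction.

So $Y\to F$. Since there is no Bell pattern, an arrow joins $F$ and $C$. If $F\to C$, the relay $Y\to F\to C$ contradicts (c), because $X$ is hidden from $F$. If $C\to F$, the relay $X\to C\to F$ contradicts (c), because $Y$ is hidden from $C$. This proves the claim.

Call the following variables *lower*: $Y$, its descendants, and all instruments $Z$ with $\mathrm{De}(Z)\subsetneq\mathrm{De}(Y)$. Call the remaining variables *upper*. Both sets are nonempty. No arrow goes from lower to upper, and every upper instrument is a parent of every lower outcome.

Two events with the same upper part are exclusive exactly when their lower parts are. Two events with exclusive upper parts are exclusive. If the upper parts are distinct and not exclusive, they differ in an upper instrument, so no lower outcome is a witness either.

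Thus $G$ is obtained by substituting the lower graph for each vertex of the upper graph. Both are perfect by induction, and so is $G$ [15]. ∎

### C. Nonclassical behaviours lift from smaller scenarios

We use the familiar devices of fixing and copying variables; compare [10, 11]. For each reduction below, a nonclassical behaviour in $\mathcal Q$ or in $\mathcal E$ for the smaller scenario yields one in the corresponding set for the larger scenario.

**Restriction.** Keep an induced sub-DAG and shrink its alphabets. To lift a behaviour, make the deleted outcomes constant, ignore the deleted instruments, and treat each removed instrument value as a fixed retained value. Quantum behaviours lift to quantum behaviours.

On the support of the lift, projection to the smaller scenario preserves probabilities and sends exclusive events to exclusive events. Hence the clique inequalities are preserved. Fixing the deleted instruments and using only retained values recovers the original weighted support graph, so nonclassicality is preserved too.

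**Contraction.** Suppose that $Y\to B\to C$ is a relay and that an instrument $X$ is hidden from $B$. Choose a shortest path $X\to A_1\to\dots\to A_q\to B$. Restrict to this path together with $Y$ and $C$, with binary alphabets.

Replace $A_1,\dots,A_q$ by one outcome $A$ with the parents of $A_1$. Put $A\to B$, and put $A\to C$ exactly when some $A_j$ is a parent of $C$. The result is a *core*: a binary scenario with arrows
$$X\to A\to B\to C,\qquad Y\to B,$$
and some subset of the arrows $Y\to A$, $X\to C$, $A\to C$.

A behaviour of the core lifts by letting each $A_j$ with $j\ge2$ copy $A_{j-1}$. This preserves quantum realizability. These copies are never witnesses, so the weighted support graph is unchanged.

### D. Three hidden values give a quantum violation

We prove Theorem 2. A Bell pattern restricts to the Bell scenario. A relay whose instrument has at least three values restricts to an instrumental scenario with a violation. We may therefore assume that there is no Bell pattern and that two instruments $X,Y$ are hidden from some outcome.

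Let $C$ be a topologically first such outcome. By Section A, it has an outcome parent $B$ that descends from both instruments. By the choice of $C$, one of the two is a parent of $B$, say $Y$.

If also $X\to B$, restriction to $X,Y,B,C$ gives the instrumental scenario with instrument $(X,Y)$, which has a violation. Otherwise, contraction gives a core with $X\not\to C$. There are three cases.

**Case $A\not\to C$.** Let $A$ copy $X$. Let $B$ and $C$ run a nonclassical quantum strategy for the instrumental scenario with instrument $(A,Y)$. In any classical model, $B$ is a function of $(X,Y)$ and the latent variable, while $C$ is a function of $B$ and the latent variable. The behaviour is therefore nonclassical.

**Case $A\to C$ and $Y\to A$.** Restriction to $X,Y,A,C$ gives the instrumental scenario with a four-valued instrument.

**Case $A\to C$ and $Y\not\to A$.** Write $p(a,b,c|x,y)$ for the behaviour. Classically,
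$$\sum_{x}p(a=0|x)-\sum_y\big[p(0,0,y|0,y)+p(0,1,1|0,y)+p(0,1,0|1,y)\big]\le1. \tag{1}$$
It suffices to check deterministic strategies with $a=0$ for both values of $x$. If $b=1$ for some $y$, one of the last two terms in that bracket equals 1. If $b=0$ for both $y$, the value of $c$ is constant, and the first term equals 1 for $y=c$. This proves (1).

Now give $A,B,C$ the three qubits of
$$|\psi\rangle=\big(|000\rangle+2|100\rangle+5|011\rangle\big)/\sqrt{30}.$$
Choose the measurements as follows.

- The result $a=0$ corresponds to $|+\rangle$ if $x=0$, and to $|0\rangle$ if $x=1$.
- The result $b=1$ corresponds to $(2|0\rangle+(-1)^y|1\rangle)/\sqrt5$.
- The results $c=0,1$ correspond to $|+\rangle,|-\rangle$ if $b=0$, and to $|0\rangle,|1\rangle$ if $b=1$.

After $a=0$, the unnormalized state of the last two qubits is $(3|00\rangle+5|11\rangle)/\sqrt{60}$ for $x=0$, and $(|00\rangle+5|11\rangle)/\sqrt{30}$ for $x=1$. The first sum in (1) is $17/30+26/30$. For each $y$, the three terms in the bracket are $49/600$, $50/600$ and $16/600$. The left side of (1) equals $21/20>1$. ∎

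### E. The clique inequalities are incomplete when (c) fails

Suppose that (c) fails. If Theorem 2 applies, then $\mathcal C\ne\mathcal Q$, and hence $\mathcal C\ne\mathcal E$.

Otherwise there is no Bell pattern and all indirect instruments are binary. So there is a relay $Y\to B\to C$ and another instrument $X$, an ancestor of $B$, that is not a parent of both $B$ and $C$. Since $X$ and $Y$ cannot both be hidden from $C$, we have $X\to C$, and $X$ is hidden from $B$. Contraction gives a core with $X\to C$.

Give probability $1/2$ to each of the eight events in the appropriate row below, written as $xy;abc$. Each setting occurs twice, so this defines a behaviour.

| | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $Y\not\to A$ | 00;010 | 10;000 | 11;001 | 01;010 | 00;110 | 01;110 | 10;010 | 11;010 |
| $Y\to A$ | 00;111 | 00;010 | 10;000 | 11;001 | 11;110 | 01;101 | 01;110 | 10;010 |

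Whether or not $A\to C$ is present, the exclusive pairs are exactly the following.

- In the first row, $A$ witnesses 15, 16, 45, 46; $B$ witnesses 12, 27, 34, 38; and $C$ witnesses 23.
- In the second row, $A$ witnesses 12, 45; $B$ witnesses 23, 38, 56, 67; and $C$ witnesses the further pairs 34, 17.

Both graphs are triangle-free, so both behaviours lie in $\mathcal E$. The first contains the cycle 12345, and the second contains the cycle 1234567. An odd cycle of length $N$ has total probability $N/2$, whereas a stable set meets it in at most $(N-1)/2$ vertices. Neither behaviour is classical.

This proves (b)⇒(c). Together with Section B and the implication (a)⇒(b) from Section 3, it proves Theorem 1. ∎

For Corollary 3, suppose that (c) fails and Theorem 2 does not apply. In the configuration just found, $X$ and $Y$ are both binary and indirect. Moreover, $X$ has two children, namely $C$ and an ancestor of $B$. Either hypothesis of the corollary excludes this. ∎

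### F. There is no quantum violation in a chain

For $k\ge2$, the instrument $X_1$ is hidden from $A_2$, so the relay $X_2\to A_2\to A_3$ violates (c). It remains to prove that $\mathcal Q=\mathcal C$.

**Classical strategies.** Define *trees* and their *heads* recursively. For a chain of length 0, a tree is a value of its single outcome, and it is its own head. For length $k\ge1$, a tree is a triple $(f,T_0,T_1)$. Its head $f=(f(0),f(1))$ is the response of $A_1$ to $X_1$. The tree $T_y$ has length $k-1$ and describes the rest of the chain when $X_1=y$. We require $T_0$ and $T_1$ to have equal heads whenever $f(0)=f(1)$.

The events generated by a tree form a stable set. Indeed, suppose that two settings first differ at $X_i$. The outcomes before $A_i$ agree, and all the others except $A_{i+1}$ have $X_i$ as a parent. If the parents of $A_{i+1}$ agree, the condition on heads makes its values agree. Mixtures of trees are therefore classical.

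**Overlaps.** Write $\sigma(E)=\operatorname{tr}(\sigma E)$. For positive trace-class operators $\sigma_0,\sigma_1$, put
$$\tau=\sigma_0-(\sigma_0-\sigma_1)_+,\qquad o(\sigma_0,\sigma_1)=\operatorname{tr}\tau .$$
Then $\tau\le\sigma_0$ and $\tau\le\sigma_1$. If $\Gamma$ projects onto the positive part of $\sigma_0-\sigma_1$, then
$$o(\sigma_0,\sigma_1)=\sigma_0(1-\Gamma)+\sigma_1(\Gamma)\ge0 .$$
This is Helstrom's construction from state discrimination [17].

**Couplings.** Two measures $r^0,r^1$ of equal mass $t$ on a finite set have a coupling whose mass at each $(b,b)$ is $(r^0(b)+r^1(b)-t)_+$. If all these numbers vanish, this is the weighted form of Hall's theorem. Otherwise exactly one is positive, say at $b$, and we match all other values on either side with $b$. Call such a coupling *minimal*.

Theorem 4 follows from the next lemma by taking two identical strategies.

**Lemma 7.** *Consider two quantum strategies for a chain on the same spaces, with unnormalized states $\sigma_0,\sigma_1$ and the same measurements for $A_1$. Their unnormalized behaviours are generated by two measures on trees whose laws of the head both dominate a common measure of mass $t=o(\sigma_0,\sigma_1)$.*

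*Proof.* We use induction on $k$. For $k=0$, with projectors $B_b$, we have $\sum_b\min_s\sigma_s(B_b)\ge\sum_b\tau(B_b)=t$, as required.

Let $k\ge1$, and let $B_b^y$ be the projector for $A_1=b$ given $X_1=y$. For $s=0,1$, put
$$\eta_s=\sigma_s-\tau\ge0,\qquad \delta_s=\operatorname{tr}\eta_s,\qquad p_s^y(b)=\sigma_s(B_b^y),\qquad c^y(b)=\min_sp_s^y(b).$$
For every projector $\Gamma$ on the remaining subsystems,
$$\tau(B_b^y\otimes\Gamma)\le c^y(b). \tag{2}$$

Let $\xi_{s,b}^y$ be the unnormalized state of the remaining subsystems after the result $B_b^y$ on $\sigma_s$. Put $\gamma_s(b)=o(\xi^0_{s,b},\xi^1_{s,b})$, and let $\Gamma_{s,b}$ be the corresponding projector. The projectors
$$e^0_{s,b}=B_b^0\otimes\Gamma_{s,b},\qquad e^1_{s,b}=B_b^1\otimes(1-\Gamma_{s,b})$$
are orthogonal, and they satisfy
$$\sigma_s(e^0_{s,b}+e^1_{s,b})=p_s^0(b)+p_s^1(b)-\gamma_s(b).$$
Define
$$L(b)=\max_s\big[p_s^0(b)+p_s^1(b)-\gamma_s(b)-\delta_s\big],\qquad U(b)=t+\min_s\gamma_s(b).$$
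Since $e^0_{s,b}+e^1_{s,b}$ is a projector, $\operatorname{tr}\sigma_s=t+\delta_s$ and $\operatorname{tr}\eta_s=\delta_s$, inequality (2) gives
$$L(b)\le t\le U(b),\qquad L(b)\le c^0(b)+c^1(b). \tag{3}$$

*Step 1: there are measures $r^0,r^1$ of mass $t$ with $r^y\le c^y$ and $L\le r^0+r^1\le U$.*

For each $b$, the constraints on $(r^0(b),r^1(b))$ define a polygon, possibly degenerate, which is nonempty by (3). We need $(t,t)$ to lie in the Minkowski sum of these polygons. Their edges are horizontal, vertical or antidiagonal, and the same is true of the sum. The sum is therefore determined by the extreme values of $r^0$, $r^1$ and $r^0+r^1$, and these values add. It suffices to prove, for $y=0,1$,
$$\text{(i) }\sum_b\min(c^y,U)\ge t,\qquad\text{(ii) }\sum_b\min(c^0+c^1,U)\ge2t,$$
$$\text{(iii) }\sum_bL_+\le2t,\qquad\text{(iv) }\sum_b(L-c^y)_+\le t .$$

(i) By (2), $\sum_bc^y(b)\ge t$. Since also $U\ge t$, the inequality follows.

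(ii) The same two facts suffice unless the minimum equals $U$ at exactly one value $b^*$. In that case choose $s$ with $U(b^*)=t+\gamma_s(b^*)$, and put $\Gamma=\Gamma_{s,b^*}$. The operators
$$N_b=B_b^0\otimes(1-\Gamma)+B_b^1\otimes\Gamma$$
sum to the identity. We have $\tau(N_{b^*})\le\sigma_s(N_{b^*})=\gamma_s(b^*)$. With (2), this gives
$$t=\sum_b\tau(N_b)\le\gamma_s(b^*)+\sum_{b\ne b^*}\big(c^0(b)+c^1(b)\big),$$
which is (ii).

For (iii) and (iv), let $J$ index the positive terms of the sum. Partition $J$ into $J_0$ and $J_1$ according to an index $s$ that attains the maximum in $L(b)$.

(iii) If $|J|\le2$, use $L\le t$. Otherwise we may assume $|J_0|\ge2$. Using the definition of $L$ on $J_0$ and (3) on $J_1$,
$$\sum_{b\in J}L(b)\le\sum_{b\in J}\big(p_0^0(b)+p_0^1(b)\big)-2\delta_0\le2t .$$

(iv) By symmetry take $y=1$. If $|J|\le1$, use $L\le t$. Otherwise define the projectors $E_s^y=\sum_{b\in J_s}e^y_{s,b}$. By (2), the sum in (iv) is at most
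$$\sum_s\big[\sigma_s(E_s^0)+\eta_s(E_s^1)-|J_s|\delta_s\big]. \tag{4}$$
If only one $J_s$ is nonempty, then $|J_s|\ge2$, and (4) is at most $(t+\delta_s)+\delta_s-2\delta_s=t$.

If both are nonempty, put $F_s=E_s^1$ when $|J_s|=1$, and $F_s=0$ otherwise. Then (4) is at most
$$\sum_s\big[\sigma_s(E_s^0)+\eta_s(F_s)-\delta_s\big].$$
Disjointness of $J_0$ and $J_1$ gives $E_0^0\perp E_1^0$ and $F_0\perp F_1$. By construction, $F_s\perp E_s^0$.

Let $\Pi$ project onto the closed span of the ranges of $E_0^0$ and $F_1$. Then $E_1^0\le1-\Pi$ and $F_0\le1-\Pi$. Put $\rho=\sigma_0+\eta_1=\sigma_1+\eta_0$. We obtain
$$\sigma_0(E_0^0)+\eta_1(F_1)\le\rho(\Pi),\qquad \sigma_1(E_1^0)+\eta_0(F_0)\le\rho(1-\Pi).$$
Hence (4) is at most $\operatorname{tr}\rho-\delta_0-\delta_1=t$. This completes Step 1.

*Step 2: the heads.* Let $\pi$ be a minimal coupling of $r^0$ and $r^1$. Let $\pi_s$ be a minimal coupling of $p_s^0-r^0$ and $p_s^1-r^1$, which both have mass $\delta_s$. Then $\mu_s=\pi+\pi_s$ couples $p_s^0$ and $p_s^1$, and it dominates $\pi$.

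With $r=r^0(b)+r^1(b)$ and $P=p_s^0(b)+p_s^1(b)$, we have
$$\mu_s(b,b)=(r-t)_++(P-r-\delta_s)_+\le\gamma_s(b). \tag{5}$$
Indeed, each of $r-t$, $P-r-\delta_s$ and their sum is at most $\gamma_s(b)$. These three bounds follow from $r\le U(b)$, $r\ge L(b)$ and $L(b)\le t$, respectively.

*Step 3: the subtrees.* Fix $s$ and $b$. The states $\xi^0_{s,b}$ and $\xi^1_{s,b}$ give two strategies for the chain of length $k-1$. Their measurements for $A_2$ coincide, because $X_1$ is not a parent of $A_2$. By induction, they are generated by measures $\nu^0_{s,b}$ and $\nu^1_{s,b}$ on trees whose laws of the head have a common part of mass $\gamma_s(b)$.

By (5), we can remove mass $\mu_s(b,b)$ from each of these measures so that the removed parts have the same law of the head. Couple these parts so that the heads agree, and attach them to $f=(b,b)$.

For each $f=(b_0,b_1)$ with $b_0\ne b_1$, taken with mass $\mu_s(b_0,b_1)$, draw $T_0$ and $T_1$ independently. Here $T_y$ is drawn from the normalized remainder of $\nu^y_{s,b_y}$. The remainder of $\nu^y_{s,b}$ has mass $p_s^y(b)-\mu_s(b,b)$, which is exactly the off-diagonal mass of $\mu_s$ with $f(y)=b$.

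The resulting measure on trees reproduces behaviour $s$, and its head has law $\mu_s\ge\pi$. Since $\pi$ has mass $t$, the lemma follows. ∎

### G. The odd cycles and anticycles of the instrumental graph

We prove Proposition 5. Two distinct events are exclusive exactly when they share $x$, or share $a$ and differ in $b$.

Consider an induced cycle of odd length $N\ge5$, and group its vertices by the value of $a$. Each vertex has at most one neighbour that shares its $x$, since there are no triangles. Each vertex therefore has a neighbour in its own group. A group induces a complete multipartite graph, which is thus connected. Inside the cycle it must be a path on two or three vertices.

If there are $g$ groups, then $g\le m$ and $N/3\le g\le(N-1)/2$. The two ends of each of the $g$ edges between groups share $x$. No other pair shares $x$, because such a pair is adjacent and every edge within a group touches an edge between groups. The cycle therefore uses exactly $N-g$ values of $X$, so $N-g\le l$.

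Conversely, any $g$ satisfying these conditions gives an induced cycle. Arrange $g$ paths on two or three vertices in a ring, with distinct values of $a$ and with $b$-values $01$ or $010$. Assign the values of $x$ as just described. Taking the largest candidate, $g=\min\{m,(N-1)/2\}$, gives the stated bound.

Finally, consider an induced anticycle with vertices $v_i$, $i\in\mathbb Z_N$, where $N\ge7$ is odd and consecutive vertices are nonadjacent. The adjacent vertices $v_i,v_{i+2}$ have the nonadjacent common neighbours $v_{i+4},v_{i+5}$. If $v_i$ and $v_{i+2}$ differed in $a$, they would share $x$ with each other and with every common neighbour. This would make $v_{i+4}$ and $v_{i+5}$ adjacent.

Since $N$ is odd, all vertices therefore share $a$. Nonadjacency of consecutive vertices then forces them all to share $b$. Distinct events with equal $a$ and $b$ are never exclusive, a contradiction. ∎
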